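\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\QED}{\quad\rule{4pt}{8pt}\par\medskip}
\newcommand{\proof}{\par\noindent{\bf Proof\/: }}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Cn}{\mathcal{C}n}
\newcommand{\ra}{\rightarrow}
\newcommand{\Ra}{\Rightarrow}
\newcommand{\subf}{\subseteq_{f}}

\begin{document}

\title{Antitonic Representations without Implication:
The Exact Scope of the Kaluzhny--Lehmann Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kaluzhny and Lehmann showed that, over a compact logic with implication, an
inference operation can be written as $\cC(X)=\Cn(X\cup\cS(X))$ with $\cS$
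antitonic iff it is supraclassical, left-absorbing, deductive and compact.
We determine exactly the Tarski logics over which this equivalence holds.
They are the compact logics whose lattice of theories is modular and which
have a gluing property of Chinese remainder type. Neither implication nor
distributivity is necessary.
For compact logics with no infinite descending chain of theories, the
condition amounts to two lattice identities, modularity and dual
2-distributivity. The same identities characterize the compact logics in
which the finitary version of the theorem holds.
For compact logics that have a disjunction, or that are protoalgebraic
sentential logics on a countable language, the condition amounts to a
deduction theorem.
The cumulative version of the theorem has a different scope. It requires
distributivity, and it holds in all compact, distributive, prelinear logics.
Among these is \L ukasiewicz logic, where the general version fails.
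\end{abstract}

\section{Introduction}
A reasoner who jumps to conclusions may be pictured as adding to the known
facts $X$ a set $\cS(X)$ of assumptions, and then applying an ordinary
consequence operation $\Cn$. If new facts can only remove assumptions, the map
$\cS$ is {\em antitonic}. Reiter's Closed World Assumption~\cite{Reiter} is
the standard example. Kaluzhny and Lehmann~\cite{KL} characterized the
inference operations that arise in this way by four postulates. The chief one,
deductivity, is an infinitary form of the rule (S) of~\cite{KLM}. They proved
companion theorems for right-absorbing and for cumulative operations.

Neither the postulates nor the representation mention any connective. The
theorems of~\cite{KL} assume, however, that $\Cn$ is compact and has an
implication obeying the deduction theorem. This leaves out global modal
consequence, \L ukasiewicz logic and many fragments of classical logic. The
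authors remark that weaker assumptions would do for some of their results.
In fact their first theorem uses implication only through the law
\begin{equation}\label{eq:law}
\Cn\Bigl(A\cup\bigcap_{i}T_{i}\Bigr)=\bigcap_{i}\Cn(A\cup T_{i})
\qquad(A\mbox{ finite},\ T_{i}\mbox{ theories}),
\end{equation}
taken from Freund and Lehmann~\cite{FL}. In a compact logic this law is itself
a deduction theorem, with a finite set of formulas in the role of the
implication (Lemma~\ref{le:imp}).

Our main result, Theorem~\ref{th:main}, replaces these assumptions by a
condition that is necessary and sufficient among all Tarski logics:
compactness, modularity and a gluing property. We give two logics that meet
the condition and violate~(\ref{eq:law}), one distributive and one not.
Theorems~\ref{th:fin} and~\ref{th:ddt} put the condition in a familiar form
for three classes of compact logics: those with the descending chain condition
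on theories, those with a disjunction, and the protoalgebraic sentential
logics on a countable language. Theorem~\ref{th:all} identifies the logics in
which all three theorems of~\cite{KL} hold. Theorem~\ref{th:prelin} proves the
cumulative one, by a different argument, for all compact, distributive,
prelinear logics.

Besides~\cite{KL} and~\cite{FL}, the closest earlier work we know of is
Freund's study of supracompact operations~\cite{Freund} and Herre's study of
further variants of compactness~\cite{Herre}. We are not aware of an earlier
necessary condition on the underlying logic. That properties of a logic are
reflected in its lattice of theories is a classical theme; see Dzik and
Suszko~\cite{DS} for distributivity and Czelakowski~\cite{Cz} for deduction
theorems. The identity that appears in Section~\ref{se:fin} is due to
Huhn~\cite{Huhn}.

By a {\em logic} we mean a set $\cL$ of formulas with an operation $\Cn$ on
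its subsets that satisfies inclusion, monotonicity and idempotency. We write
$A\subf X$ when $A$ is a finite subset of $X$. The logic is {\em compact} iff
every member of $\Cn(X)$ belongs to $\Cn(A)$ for some $A\subf X$. Compactness
is assumed only where stated. A {\em theory} is a set $T$ with $T=\Cn(T)$.
We abbreviate
\[
X+Y=\Cn(X\cup Y),
\]
and let a formula stand for its singleton. The theories form a lattice under
$+$ and $\cap$, and the logic is called {\em distributive} or {\em modular}
when this lattice is. Thus modularity means that
$(Y+W)\cap V=Y+(W\cap V)$ for all theories $V,W$ and all $Y\subseteq V$.
Applying this twice, we get, for theories $U,V$ of a modular logic,
\begin{equation}\label{eq:mod}
Y\subseteq U,\ Z\subseteq V\ \Ra\ (Z+U)\cap(Y+V)=Y+Z+(U\cap V).
\end{equation}
We shall also use the standard fact that, in a modular lattice, the intervals
$[U\cap V,U]$ and $[V,U+V]$ are isomorphic.

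The logic has {\em implication sets} iff for all formulas $a,b$ there is a
finite set $a\ra b$ such that, for every $X$, $b\in X+a$ iff
$a\ra b\subseteq\Cn(X)$. The following lemma is known; compare~\cite{FL,Cz}.

\begin{lemma}\label{le:imp}
A compact logic satisfies~(\ref{eq:law}) iff it has implication sets. Such a
logic is distributive.
\end{lemma}
\proof
Given implication sets, iteration yields for each finite $A$ a set $A\ra b$
such that $b\in A+T$ iff $A\ra b\subseteq T$, for all theories $T$. This
gives~(\ref{eq:law}). Conversely, apply~(\ref{eq:law}) to the family of all
theories $T$ with $b\in a+T$. Their intersection has a finite subset $B$ with
$b\in a+B$, and $B$ serves as $a\ra b$. Finally, if $U,V$ are theories and
$x\in(X+U)\cap(X+V)$, then $x\in(A+U)\cap(A+V)=A+(U\cap V)$ for some
$A\subf X$.
\QED

\section{Infinitary operations}\label{se:inf}
An {\em operation} is a map $\cC:2^{\cL}\longrightarrow 2^{\cL}$. We use the
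terminology of~\cite{KL}:
\[
\begin{array}{ll}
\mbox{(supraclassicality)} & \Cn(X)\subseteq\cC(X)\\
\mbox{(left absorption)} & \Cn(\cC(X))=\cC(X)\\
\mbox{(right absorption)} & \Cn(X)=\Cn(Y)\ \Ra\ \cC(X)=\cC(Y)\\
\mbox{(deductivity)} & Y\subseteq X\ \Ra\ \cC(X)\subseteq X+\cC(Y)\\
\mbox{(cumulativity)} & Y\subseteq\Cn(\cC(X))\ \Ra\
  \Cn(\cC(X\cup Y))=\Cn(\cC(X))\\
\mbox{(antitonicity)} & Y\subseteq X\ \Ra\ \cC(X)\subseteq\cC(Y)\\
\mbox{(compactness)} & \mbox{for each }x\in\cC(X)\mbox{ there is }A\subf X
  \mbox{ such that}\\
 & x\in\cC(Y)\mbox{ whenever }A\subseteq Y\subseteq X.
\end{array}
\]
A supraclassical, left-absorbing and deductive operation will be called a
{\em D-operation}. A cumulative D-operation is right-absorbing, because
$\Cn(X)\subseteq\cC(X)$. A {\em representation} of $\cC$ is an antitonic
operation $\cS$ such that $\cC(X)=X+\cS(X)$ for all $X$.

Theorems~1, 2 and~4 of~\cite{KL} assert that a compact logic with implication
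has, respectively, the following properties.
\begin{description}
\item[(R1)] An operation has a representation iff it is a compact
D-operation.
\item[(R2)] An operation has a right-absorbing representation iff it is a
right-absorbing compact D-operation.
\item[(R3)] An operation has a right-absorbing and cumulative representation
iff it is a cumulative compact D-operation.
\end{description}
Those theorems also give explicit formulas for $\cS$, which will reappear in
Lemmas~\ref{le:basic} and~\ref{le:cum}. We first collect the parts of the
argument of~\cite{KL} that need no implication.

\begin{lemma}\label{le:basic}
The following hold in any logic.
\begin{enumerate}
\item An operation that has a representation is a D-operation, and it is
compact if the logic is compact.
\item A D-operation $\cC$ has a representation iff, for every $X$,
\begin{equation}\label{eq:rep}
\cC(X)\subseteq X+\bigcap_{Y\subseteq X}\cC(Y).
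\end{equation}
\item An operation has a right-absorbing representation iff it is
right-absorbing and has a representation.
\item\label{it:unif} If $\cC$ is a compact D-operation and $B\subf\cC(Z)$,
there is $A\subf Z$ such that $B\subseteq A+\cC(Y)$ for all $Y\subseteq Z$.
\end{enumerate}
\end{lemma}
\proof
Let $\cS$ represent $\cC$. Then $\cC$ is supraclassical and left-absorbing.
For $Y\subseteq X$ we have $\cS(X)\subseteq\cS(Y)\subseteq\cC(Y)$, which gives
deductivity and~(\ref{eq:rep}). If $x\in A+\cS(X)$ with $A\subf X$, then
$x\in Y+\cS(Y)$ whenever $A\subseteq Y\subseteq X$. This proves part~1 and half
of part~2. For a D-operation the right side of~(\ref{eq:rep}) is included in
the left side, and the intersection is antitonic in $X$. This proves the other
half.

If $\cS$ is right-absorbing, so is $\cC$. If $\cC$ is right-absorbing, then
$\cC(X)=\cC(\Cn(X))=X+\cS(\Cn(X))$. This proves part~3. For part~4, let $A$ be
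the union of the finite sets that compactness provides for the members of $B$.
Then $B\subseteq\cC(A\cup Y)\subseteq A+Y+\cC(Y)=A+\cC(Y)$.
\QED

The condition that will replace implication is patterned on the Chinese
remainder theorem. Think of $T_{i}$ as prescribing an unknown set of
assumptions modulo the facts $X_{i}$. If the prescriptions agree with one
another, we ask that their common part meet all of them modulo the pooled
facts.

\begin{definition}\label{de:glue}
A {\em system} is a non-empty family of pairs $(X_{i},T_{i})$, $i\in I$, where
$T_{i}$ is a theory and $X_{i}\subseteq T_{i}$.
\begin{enumerate}
\item It is {\em compatible} iff $X_{j}+T_{i}=X_{i}+T_{j}$ for all $i,j$.
\item It is {\em uniform} iff, whenever $i\in J\subseteq I$ and $x\in T_{i}$,
there is $A\subf\bigcup_{j\in J}X_{j}$ such that $x\in A+T_{j}$ for all
$j\in J$.
\item It {\em glues} iff
$T_{i}\subseteq\bigl(\bigcup_{j\in I}X_{j}\bigr)+\bigl(\bigcap_{j\in I}T_{j}\bigr)$
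for all $i$.
\end{enumerate}
The logic has the {\em gluing property} iff every uniform system glues.
\end{definition}
Taking $J=\{i,j\}$ shows that a uniform system is compatible. Conversely, in a
compact logic a compatible system with finite $I$ is uniform.

Three lemmas prepare the main theorem. The first two describe the role of
modularity.

\begin{lemma}\label{le:pair}
In a modular logic, if $\cC$ is a D-operation and $Y,Z\subseteq X$, then
$\cC(X)\subseteq X+(\cC(Y)\cap\cC(Z))$. It suffices that $\cC$ be defined, and
satisfy the three postulates, on the subsets of $X$.
\end{lemma}
\proof
By deductivity and~(\ref{eq:mod}),
\[
\cC(Y\cup Z)\subseteq(Z+\cC(Y))\cap(Y+\cC(Z))=Y+Z+(\cC(Y)\cap\cC(Z)).
\]
Now use $\cC(X)\subseteq X+\cC(Y\cup Z)$.
\QED

\begin{lemma}\label{le:nonmod}
In a compact logic that is not modular, some cumulative compact D-operation
violates~(\ref{eq:rep}) at a finite set.
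\end{lemma}
\proof
There are theories $U\subseteq V$ and $W$, and a formula $x\in(U+W)\cap V$,
with $x\notin U+(W\cap V)$. In particular $x\notin W$. Call $Y$ {\em large} iff
$x\in Y+W$, and put
\[
\cC(Y)=\begin{cases}Y+x&\mbox{if $Y$ is large,}\\ Y+W&\mbox{otherwise.}\end{cases}
\]
This operation is supraclassical and left-absorbing, and
$\cC(Y)\subseteq Y+W$ in both cases. Let $Y\subseteq X$. If $Y$ is large, so is
$X$, and $\cC(X)=X+x\subseteq X+\cC(Y)$. If not,
$\cC(X)\subseteq X+W\subseteq X+\cC(Y)$. Thus $\cC$ is deductive.

If $Z\subseteq\cC(Y)$, then $Y+Z+W=Y+W$, so $Y\cup Z$ is large iff $Y$ is.
Hence $\cC(Y\cup Z)=Z+\cC(Y)=\cC(Y)$, and $\cC$ is cumulative. Given
$z\in\cC(Y)$, compactness of the logic provides $A\subf Y$ such that $A$ is
large iff $Y$ is, and $z\in\cC(A)$. All sets between $A$ and $Y$ fall under the
same clause of the definition, so $\cC$ is compact.

Finally take a large $A\subf U$. Then $x\in\cC(A)\subseteq V$ and
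$\cC(\emptyset)=W$. Therefore $x\notin A+(\cC(\emptyset)\cap\cC(A))$.
\QED

The third lemma turns a system into an operation.

\begin{lemma}\label{le:sys}
Let $(X_{i},T_{i})$, $i\in I$, be a uniform system in a compact logic. There
is a right-absorbing compact D-operation $\cC$ such that, if~(\ref{eq:rep})
holds at $X=\bigcup_{i}X_{i}$, then the system glues.
\end{lemma}
\proof
Let $J(Y)=\{i\mid X_{i}\subseteq\Cn(Y)\}$. Put $\cC(Y)=\cL$ if $J(Y)$ is empty,
and $\cC(Y)=Y+T_{i}$ if $i\in J(Y)$. The choice of $i$ does not matter, since
for $i,j\in J(Y)$
\[
Y+T_{i}=Y+X_{j}+T_{i}=Y+X_{i}+T_{j}=Y+T_{j}.
\]
Clearly $\cC$ is supraclassical, left-absorbing and right-absorbing. It is
deductive because $Y'\subseteq Y$ implies $J(Y')\subseteq J(Y)$.

For compactness, let $x\in\cC(Y)$. If $J(Y)$ is empty, then $\cC(Y')=\cL$ for
all $Y'\subseteq Y$. Otherwise take $i\in J(Y)$ and $B\subf T_{i}$ with
$x\in Y+B$. Uniformity, applied to $J(Y)$ and to each member of $B$, yields
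$A_{0}\subf\Cn(Y)$ with $B\subseteq A_{0}+T_{j}$ for all $j\in J(Y)$. Choose
$A\subf Y$ with $A_{0}\subseteq\Cn(A)$ and $x\in A+B$. If
$A\subseteq Y'\subseteq Y$, then $\cC(Y')$ is either $\cL$ or $Y'+T_{j}$ for
some $j\in J(Y)$, and so contains $x$.

We have $\cC(X_{j})=T_{j}$ for all $j$. Thus~(\ref{eq:rep}) at $X$ gives
$T_{i}\subseteq\cC(X)\subseteq X+\bigcap_{j}T_{j}$.
\QED

\begin{theorem}\label{th:main}
For any logic, these conditions are equivalent.
\begin{enumerate}
\item The logic satisfies {\rm (R1)}.
\item The logic satisfies {\rm (R2)}.
\item The logic is compact and modular, and has the gluing property.
\end{enumerate}
\end{theorem}
\proof
That 1 implies 2 follows from part~3 of Lemma~\ref{le:basic}.

Assume 2. The operation $\Cn$ has the right-absorbing representation
$\cS(X)=\emptyset$, so the logic is compact. Every right-absorbing compact
D-operation satisfies~(\ref{eq:rep}). Hence the logic is modular by
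Lemma~\ref{le:nonmod}, and has the gluing property by Lemma~\ref{le:sys}.

It remains to show that 3 implies 1. By Lemma~\ref{le:basic} it suffices to
prove~(\ref{eq:rep}) for a compact D-operation $\cC$ and a fixed set $X$. For
$Y\subseteq X$ put
\[
T_{Y}=\cC(Y)\cap\cC(X),\qquad X_{Y}=T_{Y}\cap\Cn(X).
\]
Then $Y\subseteq X_{Y}\subseteq T_{Y}$. If $Y\subseteq Z\subseteq X$,
modularity gives
\[
T_{Z}\subseteq(Z+\cC(Y))\cap\cC(X)=Z+T_{Y}.
\]
So Lemma~\ref{le:pair} applies to the map $Y\mapsto T_{Y}$. For arbitrary
$Y,Z\subseteq X$ it gives
$T_{Y}\subseteq T_{X}\subseteq\Cn(X)+(T_{Y}\cap T_{Z})$. Intersecting with
$T_{Y}$ and using modularity again, we obtain
\begin{equation}\label{eq:move}
T_{Y}=X_{Y}+(T_{Y}\cap T_{Z}).
\end{equation}

We claim that the system $(X_{Y},T_{Y})$, $Y\subseteq X$, is uniform. Let $J$
be a family of subsets of $X$, let $Y\in J$ and let $x\in T_{Y}$. Put
$Z=\bigcup J$. By~(\ref{eq:move}) there are $A_{0}\subf X_{Y}$ and
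$B\subf T_{Z}$ with $x\in A_{0}+B$. By part~\ref{it:unif} of
Lemma~\ref{le:basic} there is $A_{1}\subf Z$ such that, for every $Y'\in J$,
\[
B\subseteq(A_{1}+\cC(Y'))\cap\cC(X)=A_{1}+T_{Y'}.
\]
The set $A=A_{0}\cup A_{1}$ is a finite subset of $\bigcup_{Y'\in J}X_{Y'}$,
and $x\in A+T_{Y'}$ for all $Y'\in J$. This proves the claim. The system
therefore glues, and
\[
\cC(X)=T_{X}\subseteq\Bigl(\bigcup_{Y\subseteq X}X_{Y}\Bigr)
+\Bigl(\bigcap_{Y\subseteq X}T_{Y}\Bigr)
\subseteq X+\bigcap_{Y\subseteq X}\cC(Y).
\]
\QED

Law~(\ref{eq:law}) yields the gluing property at once, from the case $J=I$ of
uniformity. By Lemma~\ref{le:imp}, Theorem~\ref{th:main} thus contains the
first two theorems of~\cite{KL}. The proof in~\cite{KL} uses the compactness of
$\cC$ only at $X$, whereas ours uses it at every subset of $X$.

The following example shows that the extension is proper even among
distributive logics. Take classical propositional logic $\Cn_{0}$ on the
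variables $E=\{p_{0},p_{1},\ldots\}$, with material conditional $\supset$. Add
a single formula $e$, which acts as a name for the infinite set of axioms $E$:
\[
\Cn(X)=\begin{cases}\Cn_{0}(X)&\mbox{if }e\notin X,\\
\{e\}\cup\Cn_{0}((X\setminus\{e\})\cup E)&\mbox{if }e\in X.\end{cases}
\]
This logic is compact. It is distributive, since joins and meets of theories
are computed separately on the classical part and on $e$. There is no
implication set $e\ra\bot$: its members would follow from each $\neg p_{n}$,
hence would be tautologies, whereas $\bot\notin\Cn(e)$.

The gluing property holds nevertheless. Consider a uniform system, let
$X=\bigcup_{j}X_{j}$ and let $x\in T_{i}$. If $x=e$, then $e\in X+T_{j}$ for
all $j$, so $e$ lies in $X$ or in every $T_{j}$. Suppose $x$ is classical, and
let $J=\{j\mid e\notin T_{j}\}$. Uniformity for $I$ gives a classical
$a\in\Cn(X)$ with $(a\supset x)\in T_{j}$ for all $j\notin J$. If $J$ is empty
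we are done. Otherwise choose $l\in J$. Since $x\in X+T_{l}$, there is a
classical $b\in\Cn(X)$ with $(b\supset x)\in T_{l}$. No $X_{j}$ with $j\in J$
contains $e$, so uniformity for $J$ gives a classical $c\in\Cn(X)$ with
$(c\supset(b\supset x))\in T_{j}$ for all $j\in J$. Then
$(a\wedge b\wedge c)\supset x$ lies in every $T_{j}$, and
$x\in X+\bigcap_{j}T_{j}$.

\section{Finitary deductive operations}\label{se:fin}
A {\em finitary} operation is defined on the finite sets of formulas only.
D-operations and representations are defined for them by restricting $X$ and
$Y$ to finite sets, and part~2 of Lemma~\ref{le:basic} remains true with the
same proof. Lemma~4 of~\cite{KL} shows that, in a compact logic with
implication, every finitary D-operation has a representation. The exact scope
of that result is given by two lattice identities. The second one is the dual
of Huhn's 2-distributive law~\cite{Huhn}: for all theories
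$X,T_{1},T_{2},T_{3}$,
\begin{equation}\label{eq:huhn}
X+(T_{1}\cap T_{2}\cap T_{3})=\bigcap_{1\le i<j\le3}\bigl(X+(T_{i}\cap T_{j})\bigr).
\end{equation}

\begin{theorem}\label{th:fin}
For a compact logic, these conditions are equivalent.
\begin{enumerate}
\item Every finitary D-operation has a representation.
\item The logic is modular, and every compatible system in which $I$ and all
the $X_{i}$ are finite glues.
\item The logic is modular and satisfies~(\ref{eq:huhn}).
\end{enumerate}
They follow from {\rm (R1)}. If there is no infinite strictly descending chain
of theories, they are equivalent to {\rm (R1)}.
\end{theorem}
\proof
To see that 1 implies 2, restrict the operations of Lemmas~\ref{le:nonmod}
and~\ref{le:sys} to finite sets.

Assume 2. The inclusion from left to right in~(\ref{eq:huhn}) is trivial. Let
$x$ belong to the right side, and put $V=X+x$. By modularity,
$X+(T_{i}\cap T_{j}\cap V)=V$ for $i\ne j$. We may therefore replace each
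$T_{i}$ by $T_{i}\cap V$. Choose $E_{ij}=E_{ji}\subf T_{i}\cap T_{j}$ with
$x\in X+E_{ij}$, so that $X+E_{ij}=V$. By modularity,
\[
T_{i}=T_{i}\cap(X+E_{ij})=(T_{i}\cap X)+E_{ij}.
\]
Hence, if $j,k$ are the two indices other than $i$, there is
$A_{i}\subf T_{i}\cap X$ with $A_{i}+E_{ij}=A_{i}+E_{ik}$. Call this theory
$U_{i}$; it is included in $T_{i}$. The system $(A_{i},U_{i})$ is compatible,
because $A_{j}+U_{i}=A_{i}+A_{j}+E_{ij}=A_{i}+U_{j}$ for $i\ne j$. So it glues,
and
\[
x\in X+U_{1}\subseteq X+(U_{1}\cap U_{2}\cap U_{3})
\subseteq X+(T_{1}\cap T_{2}\cap T_{3}).
\]
This proves 3.

Assume 3. For every $n\ge1$, every set $X$ and all theories
$T_{1},\ldots,T_{n}$,
\begin{equation}\label{eq:helly}
\bigcap_{i,j\le n}\bigl(X+(T_{i}\cap T_{j})\bigr)\subseteq X+\bigcap_{i\le n}T_{i}.
\end{equation}
This is trivial for $n\le2$. For $n\ge3$, identity~(\ref{eq:huhn}) shows that a
member of the left side also belongs to the left side formed with the $n-1$
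theories $T_{1},\ldots,T_{n-2},T_{n-1}\cap T_{n}$, and induction applies.
By~(\ref{eq:helly}) and Lemma~\ref{le:pair}, every D-operation, finitary or
not, satisfies
\begin{equation}\label{eq:many}
\cC(X)\subseteq X+(\cC(Y_{1})\cap\cdots\cap\cC(Y_{n}))
\qquad(Y_{1},\ldots,Y_{n}\subseteq X).
\end{equation}
For finite $X$ this gives~(\ref{eq:rep}), so 1 holds.

By Theorem~\ref{th:main}, (R1) implies 2. Under the chain condition, the
intersection in~(\ref{eq:rep}) equals the intersection of finitely many of its
terms. Then~(\ref{eq:many}) gives~(\ref{eq:rep}) for every $X$, and (R1)
follows from Lemma~\ref{le:basic}.
\QED

Consider the fragment of classical logic on $n$ variables whose only
connective is the biconditional. If truth is coded by $0$ and falsity by $1$,
formulas are linear forms over the two-element field, and $\Cn$ is linear
span. For $n=2$ there are five theories, three of them pairwise incomparable.
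This lattice is modular and not distributive. It satisfies~(\ref{eq:huhn}),
since any intersection of three theories is an intersection of two of them.
So (R1) holds, although the logic is not distributive.

For $n=3$, with variables $p,q,r$, take
\[
X=\Cn(\{p,q\}),\quad T_{1}=\Cn(\{p,r\}),\quad T_{2}=\Cn(\{q,r\}),
\]
and $T_{3}=\Cn(\{p\leftrightarrow r,\ q\leftrightarrow r\})$. The pairwise
intersections of the $T_{i}$ are generated by $r$, $p\leftrightarrow r$ and
$q\leftrightarrow r$, and the triple intersection is $\Cn(\emptyset)$. Thus $r$
lies on the right side of~(\ref{eq:huhn}) and not on the left, and (R1) fails.

\section{Implication}\label{se:imp}
We now show that, in two large classes of logics, (R1) forces the existence of
implication sets.

A logic has a {\em disjunction} iff for all $a,b$ there is a formula $a\vee b$
such that $X+(a\vee b)=(X+a)\cap(X+b)$ for every $X$. A {\em sentential logic
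on a countable language} is one whose formulas are built from a countably
infinite set of variables by at most countably many finitary connectives, and
which satisfies $\sigma\Cn(X)\subseteq\Cn(\sigma X)$ for every substitution
$\sigma$. It is {\em protoalgebraic}~\cite{BP,CzBook} iff there is a set
$\Delta(p,q)$ of formulas in two variables such that
\[
\Delta(p,p)\subseteq\Cn(\emptyset)\qquad\mbox{and}\qquad q\in p+\Delta(p,q).
\]
Any conditional satisfying identity and modus ponens provides such a set.

\begin{theorem}\label{th:ddt}
Suppose a compact logic has a disjunction, or is a protoalgebraic sentential
logic on a countable language. Then it satisfies {\rm (R1)} iff it has
implication sets.
\end{theorem}
\proof
The {\em if} part was noted after Theorem~\ref{th:main}. Assume (R1), and fix
formulas $a,b$.

Suppose first that there is a disjunction. Let $V=a+b$, and let $\cT$ be the
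set of theories $T$ with $a+T=V$. The system $(T\cap\Cn(a),T)$, $T\in\cT$, is
uniform. Indeed, if $x\in T\in\cT$, then $a\vee x\in T\cap\Cn(a)$, and for
every $T'\in\cT$
\[
x\in V\cap(T'+x)=(T'+a)\cap(T'+x)=T'+(a\vee x).
\]
By Theorem~\ref{th:main} the system glues. Since $V\in\cT$, there is
$B\subf\bigcap\cT$ with $b\in a+B$. If $b\in X+a$, then $\Cn(X)\cap V\in\cT$ by
modularity, and so $B\subseteq\Cn(X)$. Thus $B$ serves as $a\ra b$.

Suppose now that the logic is protoalgebraic. By compactness we may take
$\Delta$ finite. If it is empty, every formula entails every other, and
$\emptyset$ serves as $a\ra b$. Otherwise there is a formula
$t\in\Cn(\emptyset)$. List the finite sets $D$ with $b\in a+D$ as
$D_{0},D_{1},\ldots$, each of them occurring infinitely often. Let $\rho$ be an
injective renaming of the variables that fixes those of $a$ and $b$ and whose
range omits infinitely many variables. Let $q_{0},q_{1},\ldots$ list the
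omitted variables without repetition. Note that $b\in a+\rho D_{i}$. Put
\[
X_{i}=\{q_{i}\}\cup\bigcup_{j<i}\Delta(q_{j},a),\qquad
J(Y)=\{i\mid X_{i}\subseteq\Cn(Y)\},
\]
and define
\[
\cC(Y)=\begin{cases}\cL&\mbox{if }J(Y)=\emptyset,\\
Y+\rho D_{i}&\mbox{if }J(Y)=\{i\},\\
Y+b&\mbox{if $J(Y)$ has at least two members.}\end{cases}
\]
If $j<i$ both lie in $J(Y)$, then $Y$ entails $q_{j}$ and $\Delta(q_{j},a)$,
hence $a$. Consequently
\begin{equation}\label{eq:switch}
\cC(Y)\subseteq Y+\rho D_{i}\qquad\mbox{for every }i\in J(Y).
\end{equation}
The operation is supraclassical and left-absorbing. Deductivity for
$Y\subseteq X$ is immediate when $Y$ falls under the first or third clause,
and follows from~(\ref{eq:switch}), applied to $X$, under the second. As the
$X_{i}$ are finite, every $Y$ has a finite subset $A$ such that all sets
between $A$ and $Y$ fall under the same clause, with the same $i$ in the case
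of the second. Given $x\in\cC(Y)$, we may enlarge $A$ so that $x\in\cC(A)$.
Thus $\cC$ is compact.

Apply~(\ref{eq:rep}) at $X=\bigcup_{i}X_{i}$. Since $b\in\cC(X)$, we obtain,
using~(\ref{eq:switch}), a finite set $B$ with
\begin{equation}\label{eq:B}
b\in X+B\qquad\mbox{and}\qquad B\subseteq X_{i}+\rho D_{i}\ \mbox{ for all }i.
\end{equation}
Let $\sigma$ be the substitution that inverts $\rho$ on its range and sends
every $q_{j}$ to $a$. It fixes $a$ and $b$, and $\sigma X\subseteq\Cn(a)$. So
$b\in a+\sigma B$. Let $\sigma_{i}$ agree with $\sigma$, except that
$\sigma_{i}q_{i}=t$. Then $\sigma_{i}X_{i}\subseteq\Cn(\emptyset)$ and
$\sigma_{i}\rho D_{i}=D_{i}$, so $\sigma_{i}B\subseteq\Cn(D_{i})$
by~(\ref{eq:B}). For all but finitely many $i$ the variable $q_{i}$ does not
occur in $B$, and then $\sigma_{i}B=\sigma B$. Because of the repetitions in
our list, $\sigma B\subseteq\Cn(D)$ for every finite $D$ with $b\in a+D$. By
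compactness, $\sigma B$ serves as $a\ra b$.
\QED

For instance, (R1) and (R2) fail in infinite-valued \L ukasiewicz logic, taken
with its usual compact derivability relation. Let $T_{n}$ consist of the
formulas that take the value $1$ when every variable has the value $1-1/n$.
This theory contains the negation of the $n$-fold strong conjunction of $p$,
so $\bot\in p+T_{n}$. An implication set $p\ra\bot$ would be included in every
$T_{n}$. By continuity its members would take the value $1$ when every variable
does, contradicting $\bot\in p+(p\ra\bot)$.

\section{Cumulative operations}\label{se:cum}
We turn to (R3). The second part of the next lemma is essentially Theorem~3
of~\cite{KL}, together with the last step of their Theorem~4. We include a
proof to make clear that only distributivity is used.

\begin{lemma}\label{le:cum}
\
\begin{enumerate}
\item In any logic, if $\cS$ is a right-absorbing and cumulative
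representation of $\cC$, then $\cS(X)\subseteq\cC(Y)$ for all
$Y\subseteq\cC(X)$, and $\cC$ is cumulative.
\item In a distributive logic, a cumulative operation $\cC$ that has a
representation has a right-absorbing and cumulative one, namely
\[
\cS(X)=\bigcap_{Y\subseteq\Cn(X)}\cC(Y)=\bigcap_{Z\subseteq\cC(X)}\cC(Z).
\]
\end{enumerate}
\end{lemma}
\proof
In part~1, $\Cn(\cS(X))=\Cn(\cS(X\cup\cS(X)))=\Cn(\cS(\cC(X)))$. For
$Y\subseteq\cC(X)$, antitonicity therefore gives
$\cS(X)\subseteq\Cn(\cS(Y))\subseteq\cC(Y)$. If $Z\subseteq\cC(X)$, we take
$Y=X\cup Z$ and get
\[
\cC(X)=X+\cS(X)\subseteq\cC(X\cup Z)\subseteq Z+\cC(X)=\cC(X).
\]

In part~2, $\cC$ is right-absorbing. By~(\ref{eq:rep}) at $\Cn(X)$, the first
intersection is a right-absorbing representation. Let $Z\subseteq\cC(X)$ be a
theory, and put $Y=Z\cap\Cn(X)$. By deductivity and distributivity,
\[
Z=Z\cap(X+\cC(Y))=Y+(Z\cap\cC(Y))\subseteq\cC(Y),
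\]
so $\cC(Z)=\cC(Y)$ by cumulativity. Hence the two intersections agree. The
second depends only on $\cC(X)$, which does not change when members of
$\Cn(\cS(X))\subseteq\cC(X)$ are added to $X$. So $\cS$ is cumulative.
\QED

\begin{theorem}\label{th:all}
A logic that satisfies {\rm (R3)} is compact and distributive. A logic
satisfies all of {\rm (R1)}, {\rm (R2)} and {\rm (R3)} iff it is compact and
distributive and has the gluing property.
\end{theorem}
\proof
The second assertion follows from the first, Theorem~\ref{th:main} and
Lemma~\ref{le:cum}. Assume (R3). The representation $\cS(X)=\emptyset$ of $\Cn$
shows that the logic is compact, and Lemma~\ref{le:nonmod} that it is modular.

Suppose it is not distributive. There are theories $X,U,V$ and a formula
$x\in(X+U)\cap(X+V)$ outside $X+(U\cap V)$. By compactness and Zorn's lemma,
extend $X+(U\cap V)$ to a theory $P$ that is maximal among those omitting $x$.
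Then $Q=P+x$ covers $P$, that is, the interval $[P,Q]$ has exactly two
elements. By modularity we may replace $U,V$ by $U\cap Q$, $V\cap Q$, and so
assume
\[
P+U=P+V=Q,\qquad U\cap V\subseteq P.
\]
Put
\[
O=(U\cap P)+(V\cap P),\quad U'=U+O,\quad V'=V+O,
\]
and let $W=U'+V'$ and $P'=P\cap W$. Modularity gives
$U'\cap P=V'\cap P=O$ and $P'+U'=W$, and~(\ref{eq:mod}) gives $U'\cap V'=O$.
The intervals $[O,U']$, $[O,V']$ and $[P',W]$ are isomorphic to $[P,Q]$, and
$[O,P']\cong[U',W]\cong[O,V']$. So all these intervals have two elements. The
theories $U',V',P'$ are distinct, since any two of them intersect in $O$.

Let $\cS(Y)=U'$ if $Y\subseteq U'$ or $Y\subseteq P'$, and $\cS(Y)=O$
otherwise. This operation is antitonic, so $\cC(Y)=Y+\cS(Y)$ is a compact
D-operation. We have $\cC(Y)=\cC(Y+O)$, and on the theories $T\supseteq O$,
\[
\cC(O)=U',\qquad\cC(P')=W,\qquad\cC(T)=T\ \mbox{ otherwise}.
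\]
For such a $T$, a theory lying between $T$ and $\cC(T)$ equals one of the two,
and $\cC(\cC(T))=\cC(T)$. Hence $\cC$ is cumulative. By (R3) it has a
right-absorbing and cumulative representation $\cS'$. Since
$U',V'\subseteq\cC(P')$, Lemma~\ref{le:cum} gives
$\cS'(P')\subseteq\cC(U')\cap\cC(V')=O$. Then $W=\cC(P')=P'+\cS'(P')=P'$, a
contradiction.
\QED

The gluing property is not necessary for (R3). Cumulativity can make up for
its absence, in the logics we now define.

\begin{definition}
A logic is {\em prelinear} iff for all formulas $a,b$ there are formulas $c,d$
such that $b\in a+c$, $a\in b+d$ and $\Cn(c)\cap\Cn(d)=\Cn(\emptyset)$.
\end{definition}
This is a form of what lattice theorists call relative, or complete,
normality. The set $O$ in the next proof is the analogue of the ideal of germs
at a prime, familiar from the theory of rings and distributive lattices.

\begin{theorem}\label{th:prelin}
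Every compact, distributive and prelinear logic satisfies {\rm (R3)}.
\end{theorem}
\proof
By Lemmas~\ref{le:basic} and~\ref{le:cum}, it suffices to prove~(\ref{eq:rep})
for a cumulative compact D-operation $\cC$. By right absorption we may assume
that $X$ is a theory. Let $S=\bigcap_{Y\subseteq X}\cC(Y)$, and suppose that
$x\in\cC(X)$ but $x\notin X+S$. Extend $X+S$ to a theory $P$ that is maximal
among those omitting $x$. If $U,V$ are theories not included in $P$, then
$x\in(P+U)\cap(P+V)=P+(U\cap V)$. Thus
\begin{equation}\label{eq:prime}
U\not\subseteq P,\ V\not\subseteq P\ \Ra\ U\cap V\not\subseteq P.
\end{equation}
Let $O$ be the set of formulas $d$ such that $\Cn(d)\cap V=\Cn(\emptyset)$ for
some theory $V\not\subseteq P$. By~(\ref{eq:prime}) and distributivity, for
each $A\subf O$ there is a theory $V_{A}\not\subseteq P$ with
$\Cn(A)\cap V_{A}=\Cn(\emptyset)$. It follows, by compactness, that $O$ is a
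theory.

We first find a formula outside $P$ that is concluded from every subset of
$X\cap O$. By deductivity $x\in X+\cC(X\cap O)$, so some $z\in\cC(X\cap O)$
lies outside $P$. By part~\ref{it:unif} of Lemma~\ref{le:basic}, there is
$A\subf X\cap O$ with $z\in A+\cC(Y)$ for all $Y\subseteq X\cap O$.
By~(\ref{eq:prime}), choose $b\in\Cn(z)\cap V_{A}$ outside $P$. Distributivity
gives
\begin{equation}\label{eq:germ}
b\in V_{A}\cap(A+\cC(Y))\subseteq\cC(Y)\qquad\mbox{for all }Y\subseteq X\cap O.
\end{equation}

We now show that $b$ is concluded from every subset of $X$. Let $a\in X$, and
take $c,d$ as in the definition of prelinearity. Since $a\in P$ and
$b\notin P$, we have $c\notin P$, and therefore $d\in O$. As $a\in b+d$, this
shows that $X\subseteq O+b$. For a theory $Y\subseteq X$, distributivity
and~(\ref{eq:germ}) give
\[
Y=Y\cap(O+b)\subseteq(Y\cap O)+b\subseteq\cC(Y\cap O).
\]
By cumulativity $\cC(Y)=\cC(Y\cap O)$, which contains $b$. By right absorption
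$b\in\cC(Y)$ for every $Y\subseteq X$. Hence $b\in S\subseteq P$, a
contradiction.
\QED

The theorem applies to the monoidal t-norm logic MTL~\cite{EG} and its
axiomatic extensions, which include \L ukasiewicz logic, product logic and
H\'ajek's basic logic. We use the following standard facts about them
(see~\cite{CN}). They are compact, their connective $\vee$ is a disjunction in
the sense of Section~\ref{se:imp}, their conditional $\supset$ satisfies modus
ponens, and $(a\supset b)\vee(b\supset a)$ is a theorem.

\begin{corollary}\label{co:mtl}
Every axiomatic extension of {\rm MTL} satisfies {\rm (R3)}. Neither of
{\rm (R1)} and {\rm (R3)} implies the other.
\end{corollary}
\proof
For prelinearity take $c=(a\supset b)$ and $d=(b\supset a)$. It is well known
that a compact logic with a disjunction is distributive: for finite $A,B$,
induction gives $(X+A)\cap(X+B)=X+\{a\vee b\mid a\in A,\ b\in B\}$, and each
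$a\vee b$ lies in $\Cn(A)\cap\Cn(B)$. So Theorem~\ref{th:prelin} applies.
In particular \L ukasiewicz logic satisfies (R3), and we saw that it violates
(R1). The biconditional fragment on two variables satisfies (R1), and violates
(R3) by Theorem~\ref{th:all}.
\QED

\section{Conclusion and open problems}
The characterization of Kaluzhny and Lehmann holds exactly in the compact
modular logics with the gluing property, and so does its right-absorbing form.
Modularity lets two subsets of the facts share their assumptions
(Lemma~\ref{le:pair}). Huhn's identity extends this to finitely many subsets,
and the gluing property to all of them. The examples we have discussed compare
as follows.
\begin{center}
\begin{tabular}{lccc}
 & implication sets & (R1), (R2) & (R3)\\ \hline
classical logic & yes & yes & yes\\
classical logic with the name $e$ & no & yes & yes\\
biconditional, two variables & no & yes & no\\
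biconditional, three variables & no & no & no\\
\L ukasiewicz logic & no & no & yes
\end{tabular}
\end{center}

Two questions remain open. We have not determined the exact scope of (R3)
taken alone. Compactness and distributivity are necessary for it, and they
become sufficient when either the gluing property or prelinearity is added.
Secondly, the protoalgebraic case of Theorem~\ref{th:ddt} relies on an
enumeration of the finite sets of formulas, and we do not know whether it
survives when there are uncountably many connectives.

\begin{thebibliography}{99}

\bibitem{BP}
W.~J. Blok and D.~Pigozzi.
\newblock Protoalgebraic logics.
\newblock {\em Studia Logica}, 45:337--369, 1986.

\bibitem{CN}
P.~Cintula and C.~Noguera.
\newblock A general framework for mathematical fuzzy logic.
\newblock In {\em Handbook of Mathematical Fuzzy Logic}, volume~1, chapter~II.
College Publications, London, 2011.

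\bibitem{Cz}
J.~Czelakowski.
\newblock Algebraic aspects of deduction theorems.
\newblock {\em Studia Logica}, 44:369--387, 1985.

\bibitem{CzBook}
J.~Czelakowski.
\newblock {\em Protoalgebraic Logics}.
\newblock Kluwer, Dordrecht, 2001.

\bibitem{DS}
W.~Dzik and R.~Suszko.
\newblock On distributivity of closure systems.
\newblock {\em Bulletin of the Section of Logic}, 6(2):64--66, 1977.

\bibitem{EG}
F.~Esteva and L.~Godo.
\newblock Monoidal t-norm based logic: towards a logic for left-continuous
t-norms.
\newblock {\em Fuzzy Sets and Systems}, 124:271--288, 2001.

\bibitem{Freund}
M.~Freund.
\newblock Supracompact inference operations.
\newblock {\em Studia Logica}, 52:457--481, 1993.

\bibitem{FL}
M.~Freund and D.~Lehmann.
\newblock Nonmonotonic inference operations.
\newblock {\em Bulletin of the IGPL}, 1(1):23--68, 1993. arXiv:cs/0202031.

\bibitem{Herre}
H.~Herre.
\newblock Compactness properties of nonmonotonic inference operations.
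\newblock In {\em Logics in Artificial Intelligence (JELIA '94)}, pages 19--33.
Springer, 1994.

\bibitem{Huhn}
A.~P. Huhn.
\newblock Schwach distributive Verb\"ande.~I.
\newblock {\em Acta Scientiarum Mathematicarum (Szeged)}, 33:297--305, 1972.

\bibitem{KL}
Y.~Kaluzhny and D.~Lehmann.
\newblock Deductive nonmonotonic inference operations: antitonic
representations.
\newblock {\em Journal of Logic and Computation}, 5(1):111--122, 1995.
arXiv:cs/0203003, whose numbering we follow.

\bibitem{KLM}
S.~Kraus, D.~Lehmann, and M.~Magidor.
\newblock Nonmonotonic reasoning, preferential models and cumulative logics.
\newblock {\em Artificial Intelligence}, 44:167--207, 1990.

\bibitem{Reiter}
R.~Reiter.
\newblock On closed world data bases.
\newblock In H.~Gallaire and J.~Minker, editors, {\em Logic and Data Bases},
pages 55--76. Plenum, New York, 1978.

\end{thebibliography}
\end{document}
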